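# Derivative approximation by two-layer ReLU$^k$ networks: an elementary proof and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract**
Li, Lu, Mathé and Pereverzev proved that Tikhonov regularization over two-layer ReLU$^k$ networks recovers a Barron function and its derivatives from noisy data. We give a short self-contained proof that needs neither Sobolev interpolation theory nor random sampling. It rests on the fact that a neuron is a polynomial on every ball that misses its kink. The same argument improves the $H^m$ error at noise level $\delta$ from $\delta^{1-m/k}$ to $\delta^{1-m/(k+1/2)}$, which is optimal and gives convergence for $m=k$ as well. We also show that a regularity assumption on the domain, implicit in the original proof, cannot be omitted.

**Mathematics Subject Classification** 41A25 · 65D25 · 65J20

## 1 Introduction

We consider the recovery of a function $f$ on a bounded domain $\Omega\subset\mathbb R^d$, together with its derivatives, from data $f^\delta\in L^2(\Omega)$ such that

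$$\|f-f^\delta\|\le\delta. \tag{1}$$

A norm without a subscript is that of $L^2(\Omega)$. Fix an integer $k\ge1$, and let $\mathcal F_n$ consist of the networks $g$ with $n$ neurons, with cost $V(g)$:

$$g(x)=\frac1n\sum_{i=1}^n a_i(b_i\cdot x+c_i)_+^k,\qquad V(g)=\frac1n\sum_{i=1}^n|a_i|(\|b_i\|_1+|c_i|)^k .$$

A network is always understood together with its parameters. The reconstruction $f^\delta_{n,\lambda}$ is a minimizer over $\mathcal F_n$ of

$$J_\lambda(g)=\|g-f^\delta\|^2+\lambda V(g)^2,\qquad \lambda>0. \tag{2}$$

Tikhonov regularization of networks with smooth activation functions was analyzed by Burger and Neubauer [4]. The scheme (2) was studied by Li, Lu, Mathé and Pereverzev [13] for $f$ in the Barron space $B^k$, which is recalled in Sect. 2. Their main result [13, Thm. 12] is the following. Suppose that a comparison network $f_n\in\mathcal F_n$ and the parameter $\lambda$ satisfy

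$$\|f-f_n\|\le r_n,\qquad V(f_n)\le(1+\epsilon)\|f\|_{B^k},\qquad \delta+r_n\le C_0\sqrt\lambda\,\|f\|_{B^k}. \tag{3}$$

Then

$$\|f-f^\delta_{n,\lambda}\|_{H^m(\Omega)}\le C_1\lambda^{\frac{k-m}{2k}}\|f\|_{B^k},\qquad 0\le m\le k. \tag{4}$$

The proof in [13] constructs $f_n$ by random sampling, in the tradition of [2, 10, 16]. It then compares values of $J_\lambda$, embeds $B^k$ into $H^k(\Omega)$, and quotes the interpolation inequality between $L^2(\Omega)$ and $H^k(\Omega)$. The convergence of the derivatives comes entirely from this quoted inequality. Its usual proofs need either an extension operator, or estimates along cones and an induction on the order of differentiation [1, Ch. 5]. Li and Lu [12] take the same route on the unit cube, and rework the cone argument to follow the dependence on $d$. Lu and Zhang [15] obtain embeddings and Tikhonov bounds for more general activation functions.

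We keep the standard comparison of values of $J_\lambda$ (see [7]) and estimate the derivatives directly. On a ball of radius $h$, the neurons whose kinks miss the ball add up to a polynomial. Each remaining neuron has size $O(h^k)$ there, and a given neuron is of this second kind only when the center lies in a slab of width $2h$. One integration then gives an estimate stronger than (4). The only tools are Fubini's theorem and compactness in finite dimensions. The comparison networks are obtained by merging two neurons at a time, with the help of the pigeonhole principle.

Several ingredients have precedents. Comparison with local polynomials is a classical technique, and Lemma 1 is a qualitative form of the Remez inequality of Brudnyi and Ganzburg [3]. Siegel and Xu [17] exploit the extra half order of $L^2$ smoothness of a neuron. Li and Wang [14, Cor. 2.4] use the volume of a slab to embed the ReLU$^k$ variation space into $H^s(\Omega)$ for $s<k+1/2$ on Lipschitz domains. With fractional interpolation this would give every exponent below ours, but the embedding fails at $s=k+1/2$. Li, Shi and Zhou [11] use the local polynomial structure of neurons in their study of interpolation of exact point values. Our merging step is a deterministic version of the local pivotal method of survey sampling [5, 8].

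No regularity of $\Omega$ is stated in [13], although the interpolation inequality requires some. We show in Sect. 4 that (4) itself is false on certain bounded domains. Writing $U(x,h)$ for the open Euclidean ball, we use the measure density condition

$$|\Omega\cap U(x,h)|\ge\kappa h^d\qquad (x\in\Omega,\ 0<h\le1) \tag{5}$$

for some $\kappa>0$. It holds for Lipschitz domains, for domains with the cone condition, and for all $H^k$ extension domains [9]. It therefore covers the settings of both usual proofs of the interpolation inequality.

Section 2 contains the derivative estimate and the construction of comparison networks. The main theorem is proved in Sect. 3. The two examples in Sect. 4 concern its sharpness and are not needed for its proof.

## 2 Barron spaces and local polynomials

We write $X\lesssim Y$ if $X\le CY$ with a constant $C$ that depends only on $\Omega$, $d$ and $k$.

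### 2.1 The Barron norm

Let $S=\{\theta=(b,c)\in\mathbb R^d\times\mathbb R:\|b\|_1+|c|=1\}$ and $\sigma_\theta(x)=(b\cdot x+c)_+^k$.

**Definition 1** The space $B^k$ consists of the functions on $\Omega$ of the form $f=\int_S\sigma_\theta\,d\mu(\theta)$, where $\mu$ is a finite signed Borel measure. The norm $\|f\|_{B^k}$ is the infimum of $|\mu|(S)$ over all such representations.

The triangle inequality follows by adding measures. By homogeneity, every $g\in\mathcal F_n$ can be rewritten, with new coefficients and the same cost, as

$$g=\sum_{i=1}^n a_i\sigma_{\theta_i},\qquad \theta_i\in S,\qquad V(g)=\sum_{i=1}^n|a_i|.$$

We use this form from now on. It shows that $\|g\|_{B^k}\le V(g)$.

**Remark 1** Following [6], the space $B_1^k$ of [13] is defined through representations $f(x)=\mathbb E_\rho[a(b\cdot x+c)_+^k]$ with a probability measure $\rho$. Its norm is $\inf_\rho\mathbb E_\rho[|a|s^k]$, where $s=\|b\|_1+|c|$. This is the same space with the same norm (compare [18]). Given $\rho$, let $\mu$ be the image of the measure $as^k\rho$ on $\{s>0\}$ under $(a,b,c)\mapsto(b,c)/s$. Then $|\mu|(S)\le\mathbb E_\rho[|a|s^k]$. Given $\mu\ne0$, let $(b,c)$ have law $|\mu|/|\mu|(S)$ and put $a=|\mu|(S)\frac{d\mu}{d|\mu|}(b,c)$. Then $\mathbb E_\rho[|a|s^k]=|\mu|(S)$.

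For $|\alpha|=j\le k$ the weak derivatives are

$$\partial^\alpha\sigma_\theta(x)=\frac{k!}{(k-j)!}\,b^\alpha(b\cdot x+c)_+^{k-j},\qquad \partial^\alpha f(x)=\int_S\partial^\alpha\sigma_\theta(x)\,d\mu(\theta), \tag{6}$$

where $(t)_+^0$ is the indicator of $t>0$. The second formula follows from the first by Fubini's theorem, and we use it to define $\partial^\alpha f$ at every point. The integrand is bounded on $S\times\Omega$, so

$$\|f\|_{H^k(\Omega)}\lesssim\|f\|_{B^k}. \tag{7}$$

### 2.2 An estimate for the derivatives

**Lemma 1** *Let $E\subset U(x,h)$ be measurable with $|E|\ge\kappa h^d$. Every polynomial $p$ of degree at most $k$ satisfies*

$$h^{2|\alpha|}|\partial^\alpha p(x)|^2\le C(d,k,\kappa)\,h^{-d}\int_Ep^2 .$$

*Proof* By scaling, take $x=0$ and $h=1$, and write $U=U(0,1)$. All norms on the polynomials of degree at most $k$ are equivalent, so it suffices to bound $\int_Ep^2$ away from zero when $\sup_U|p|=1$.

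Suppose instead that $\int_{E_i}p_i^2\to0$ for a sequence of such sets and polynomials. Along a subsequence, $p_i$ converges uniformly on $U$ to a polynomial $p\neq0$, and so $\int_{E_i}p^2\to0$. The zero set of $p$ has measure zero. Hence $|\{y\in U:|p(y)|<t\}|\le\kappa/2$ for some $t>0$, which gives $\int_{E_i}p^2\ge\kappa t^2/2$, a contradiction. □

The next proposition is the main step of the proof.

**Proposition 2** *Assume (5). For $u\in B^k$, $0\le m\le k$ and $0<h\le1$,*

$$h^m\|u\|_{H^m(\Omega)}\lesssim\|u\|+h^{k+1/2}\|u\|_{B^k}. \tag{8}$$

*Proof* Let $\mu$ represent $u$, and let $|\alpha|=j\le m$. Fix $x\in\Omega$ and put

$$E_x=\Omega\cap U(x,h),\qquad N_x=\{\theta\in S:|b\cdot x+c|<h\|b\|_2\},\qquad w(x)=|\mu|(N_x).$$

If $\theta\notin N_x$, then $b\cdot y+c$ has constant sign for $y\in U(x,h)$. Thus $\int_{S\setminus N_x}\sigma_\theta\,d\mu$ agrees on this ball with a polynomial $p$ of degree at most $k$. If $\theta\in N_x$, then $|b\cdot y+c|\le2h$ on the ball. By (6), therefore,

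$$|u-p|\lesssim h^kw(x)\ \text{ on }E_x,\qquad h^j|\partial^\alpha u(x)-\partial^\alpha p(x)|\lesssim h^kw(x).$$

These bounds and Lemma 1 give

$$h^{2j}|\partial^\alpha u(x)|^2\lesssim h^{-d}\int_{E_x}p^2+h^{2k}w(x)^2\lesssim h^{-d}\int_{E_x}u^2+h^{2k}w(x)^2 .$$

Now integrate over $x\in\Omega$. By Fubini's theorem, the first term on the right contributes at most $|U(0,1)|\,\|u\|^2$. For fixed $\theta$, the set $\{x:\theta\in N_x\}$ is empty or a slab of width $2h$, so it meets $\Omega$ in measure $\lesssim h$. Hence

$$\int_\Omega w^2\le|\mu|(S)\int_\Omega w=|\mu|(S)\int_S|\{x\in\Omega:\theta\in N_x\}|\,d|\mu|(\theta)\lesssim h\,|\mu|(S)^2 .$$

Since $h^{m}\le h^{j}$, summing over $\alpha$ and taking the infimum over $\mu$ proves (8). □

### 2.3 Approximation by finite networks

The main theorem will apply to any comparison network. The next result supplies such networks, with the rates of both [13, Thm. 8] and [13, Thm. 9]. It does not use (5).

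**Proposition 3** *Let $\mu$ represent $f\in B^k$, put $M=|\mu|(S)$, and let $0\le m\le k$. Set $\gamma=1/d$ if $m<k$, and $\gamma=0$ if $m=k$. For every $n\ge1$ there is $f_n\in\mathcal F_n$ with*

$$V(f_n)\le M,\qquad \|f-f_n\|_{H^m(\Omega)}\lesssim Mn^{-1/2-\gamma}.$$

*Proof* If $M=0$ or $n\le2$, take $f_n=0$ and use (7). Assume now that $M>0$ and $n\ge3$. By (6) and dominated convergence, $\theta\mapsto\sigma_\theta$ is continuous from $S$ to $H^m(\Omega)$. It is Lipschitz if $m<k$. A sufficiently fine Riemann sum for $\int_S\sigma_\theta\,d\mu$ is thus a network $g=\sum_{i=1}^Na_i\sigma_{\theta_i}$ with $V(g)\le M$ and $\|f-g\|_{H^m}\le Mn^{-1/2-\gamma}$.

As long as $N>n$, we remove one neuron as follows. Fewer than $N/2$ coefficients exceed $2M/N$ in modulus, so more than $N/4$ lie in one of the intervals $[0,2M/N]$ and $[-2M/N,0]$. The $d$-dimensional polyhedral surface $S$ can be covered by at most $N/4$ sets of diameter $\lesssim N^{-1/d}$. Two of the selected neurons, say the first and second, therefore have parameters in the same set. Their difference $v=\sigma_{\theta_1}-\sigma_{\theta_2}$ satisfies $\|v\|_{H^m}\lesssim N^{-\gamma}$.

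For both $t=a_2$ and $t=-a_1$, the network $g+tv$ has $N-1$ neurons and the same cost as $g$. Since $a_1a_2\ge0$, one of these two choices has $t\langle f-g,v\rangle_{H^m}\ge0$. For that choice,

$$\|f-g-tv\|_{H^m}^2-\|f-g\|_{H^m}^2\le t^2\|v\|_{H^m}^2\lesssim M^2N^{-2-2\gamma}.$$

Replace $g$ by $g+tv$ and repeat until $n$ neurons remain. The claim follows from $\sum_{N>n}N^{-2-2\gamma}\le n^{-1-2\gamma}$. □

## 3 Regularization with noisy data

The functional $J_\lambda$ is continuous in the parameters $(a_i,\theta_i)_{i=1}^n\in(\mathbb R\times S)^n$, and its sublevel sets are compact. Hence it has a minimizer. We can now prove the main result.

**Theorem 4** *Assume (1) and (5), and let $f\in B^k$. Suppose that $f_n\in\mathcal F_n$ and $K\ge\|f\|_{B^k}$ satisfy*

$$\|f-f_n\|\le r_n,\qquad V(f_n)\le K,\qquad \delta+r_n\le\sqrt\lambda\,K .$$

*Then every minimizer $f^\delta_{n,\lambda}$ of (2) satisfies, for $0\le m\le k$,*

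$$\|f-f^\delta_{n,\lambda}\|_{H^m(\Omega)}\lesssim K\min\{\lambda,1\}^{\frac12-\frac m{2k+1}}\le K\lambda^{\frac{k-m}{2k}}. \tag{9}$$

*In particular (3) implies (4), by taking $K=\max\{C_0,1+\epsilon\}\|f\|_{B^k}$.*

*Proof* Write $g=f^\delta_{n,\lambda}$ and $u=f-g$. By minimality,

$$\|g-f^\delta\|^2+\lambda V(g)^2\le J_\lambda(f_n)\le(\delta+r_n)^2+\lambda K^2\le2\lambda K^2 .$$

The triangle inequality gives

$$\|u\|\le3\sqrt\lambda\,K,\qquad \|u\|_{B^k}\le3K. \tag{10}$$

If $\lambda\le1$, apply Proposition 2 with $h=\lambda^{1/(2k+1)}$, so that $h^{k+1/2}=\sqrt\lambda$. If $\lambda>1$, apply (7). This proves the first inequality in (9). The second holds because $\frac12-\frac m{2k+1}\ge\frac{k-m}{2k}\ge0$. □

**Remark 2** The bounds (7) and (10) do not use (5). They give (4) for $m=0$ and $m=k$ on every bounded domain. Also, minimality was used only through $J_\lambda(g)\le J_\lambda(f_n)$.

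Substituting $\sqrt\lambda\asymp\delta+r_n$ in (9) recovers the rate $(\delta+r_n)^{1-m/k}$ of [13, Cor. 13], and raises its exponent to $1-m/(k+1/2)$. With Proposition 3 this becomes an explicit a priori rule.

**Corollary 5** *Assume (1) and (5), and let $\|f\|_{B^k}\le R$ with $R>0$. For $\sqrt\lambda=\delta/R+n^{-1/2-1/d}$ and all $0\le m\le k$,*

$$\|f-f^\delta_{n,\lambda}\|_{H^m(\Omega)}\lesssim R\left(\frac\delta R+n^{-\frac12-\frac1d}\right)^{1-\frac m{k+1/2}}.$$

*Proof* Choose a representing measure with $|\mu|(S)\le2R$. Proposition 3 with $m=0$ gives $V(f_n)\le2R$ and $r_n=CRn^{-1/2-1/d}$. Apply Theorem 4 with $K=(2+C)R$. □

For $R=1$ and $n\ge\delta^{-2d/(d+2)}$, a single network therefore has $H^m$ error $O(\delta^{1-m/(k+1/2)})$ for all $m\le k$. In particular the derivatives of order $k$ converge at the rate $\delta^{1/(2k+1)}$, whereas (4) only shows that they stay bounded.

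## 4 Examples

### 4.1 Test functions

Fix $0\le m\le k$ and a function $\varphi\in C_c^\infty(-1,1)$ with $\varphi(s)=s^m$ for $|s|\le1/2$. For $0<h\le1$, Taylor's formula gives

$$\varphi_{t,h}(x):=h^k\varphi\Big(\frac{x_1-t}h\Big)=\frac1{k!}\int_{-1}^1\varphi^{(k+1)}(\tau)\,(x_1-t-h\tau)_+^k\,d\tau .$$

Hence $\|\varphi_{t,h}\|_{B^k}\lesssim(2+|t|)^k$, uniformly in $h$.

### 4.2 Optimality of the rate

**Example 1** *Let $0<\delta\le1$. For every map $T:L^2(\Omega)\to H^m(\Omega)$ there are $f$ and $f^\delta$ satisfying (1) and $\|f\|_{B^k}\le1$ such that*

$$\|f-T(f^\delta)\|_{H^m(\Omega)}\gtrsim\delta^{1-\frac m{k+1/2}}.$$

To see this, fix a cube in $\Omega$, let $t$ be the first coordinate of its center, and define $h$ by $h^{k+1/2}=\delta$. For a small constant $\eta>0$ independent of $h$, the function $u=\eta\varphi_{t,h}$ has $\|u\|_{B^k}\le1$ and $\|u\|\le h^{k+1/2}=\delta$. On the slab $|x_1-t|<h/2$ we have $\partial_1^mu=\eta\,m!\,h^{k-m}$, and this slab meets the cube in measure $\gtrsim h$. Thus $\|u\|_{H^m(\Omega)}\gtrsim h^{k+1/2-m}$. The data $f^\delta=0$ are admissible for both $f=u$ and $f=-u$, and one of these is at distance at least $\|u\|_{H^m(\Omega)}$ from $T(0)$.

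So no method improves the order in $\delta$ obtained from Corollary 5. The optimality of $\delta^{1-m/k}$ mentioned in [13] refers to general $k$-times differentiable functions, and does not carry over to $B^k$.

### 4.3 An irregular domain

**Example 2** *There is a bounded domain $\Omega\subset\mathbb R^2$ on which, for each $0<m<k$, the hypotheses (3) do not imply (4) with any fixed constant $C_1$.*

For $t\in\{2^{-i}:i\ge2\}$ put $\ell_t=e^{-1/t}$, so that $\ell_t\le t/8$. Consider the comb

$$\Omega=\{x:0<x_1<1,\ 0<x_2<e^{-1/x_1^2}\}\ \cup\ \bigcup_t\,(t-\ell_t,t+\ell_t)\times(0,1),$$

which is open and connected. Let $f=\varphi_{t,t/4}$. Its support lies in $3t/4<x_1<5t/4$ and meets only the base of the comb and the tooth at $t$. On that tooth, $f=(t/4)^{k-m}(x_1-t)^m$. Therefore

$$\|f\|_{B^k}\lesssim1,\qquad \|f\|^2\lesssim\ell_t^{2m+1}+e^{-16/(25t^2)}\lesssim\ell_t^{2m+1},\qquad \|\partial_1^mf\|\gtrsim t^{k-m}\ell_t^{1/2}.$$

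Take $f^\delta=0$, $\delta=r_n=\|f\|$ and $\sqrt\lambda=2\delta/\|f\|_{B^k}$. By Proposition 3, the hypotheses (3) hold with $C_0=1$ once $n$ is large. The minimizer of $J_\lambda$ is the zero function, so (4) would give

$$t^{k-m}\ell_t^{1/2}\lesssim C_1\|f\|^{1-m/k}\|f\|_{B^k}^{m/k}\lesssim C_1\ell_t^{(m+1/2)(1-m/k)}.$$

The last exponent exceeds $1/2$ by $m(2k-2m-1)/(2k)>0$. Since $\ell_t=e^{-1/t}$, the inequality fails as $t\to0$.

Thus the two values of $m$ in Remark 2 are the only ones for which (4) holds on all bounded domains.

## 5 Concluding remarks

The error bound of [13] follows from Lemma 1, Proposition 2 and one comparison of values of $J_\lambda$. Passing through $H^k(\Omega)$ discards the fact that each neuron fails to be a polynomial only across a hyperplane. Using this fact removes the need for interpolation theory and gains the half order in the rate.

As in [13], our constants are not explicit in the dimension. The compactness argument in Lemma 1 could be replaced by the quantitative inequality of [3]. We have not examined how the resulting constants would compare with those that [12] obtains on the cube for the original exponent.
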